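# Efficient Nonparametric Estimation of Event-Free Restricted Mean Survival Time with Left-Truncated Death and Intermittently Assessed Nonfatal Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-free survival ends at a nonfatal event or at death. In many cohorts, death is left truncated and right censored, and the nonfatal event can be detected only at visits. Lu et al. (2026) showed that a kernel estimator of the event-free restricted mean survival time is then asymptotically linear, provided the visit rate and the event-free probability among survivors are twice differentiable. We first obtain the same expansion with no smoothness assumption on either function. We then show that its variance is in general not optimal, and can exceed the optimum by an arbitrarily large factor. We propose an estimator that corrects the kernel estimator using comparisons between participants with nearly simultaneous visits. It has an explicit standard error, and its asymptotic variance is never larger. Under a mild condition on point masses of the censoring time, it attains the exact local asymptotic minimax bound. When visits are separated and the event distribution is nondegenerate, it is asymptotically linear with the efficient influence function. The dependence between the nonfatal event and death is not modeled.

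## 1 Introduction

Many studies summarize prognosis by the time a patient remains both alive and free of a serious nonfatal event. The mean of this time up to a fixed horizon is the event-free restricted mean survival time (EF-RMST). Its two components are usually recorded differently: dates of death are exact, whereas the nonfatal event is only known to fall between two visits. This is called component-wise censoring. Delayed entry adds left truncation.

Sun, Huang, and Wang (2017) estimated integrals of an intermittently observed marker by combining a product-limit estimator with a kernel regression. Eaton et al. (2022) developed this approach for component-wise censoring, and Lu et al. (2026) extended it to left truncation. Theorem 1 of Lu et al. is the closest result to ours. It gives a root-$n$ expansion for the EF-RMST under second-order smoothness, with boundary kernels and a bandwidth of order $n^{-\nu}$, $1/4<\nu<1/2$.

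Efficiency theory exists for related data structures. Huang and Wellner (1995) and Geskus and Groeneboom (1999) treated a single event inspected once or twice. Van der Laan and Jewell (2003) treated a marker observed at the end of follow-up. Maltzahn, Lukáts, and Røysland (2026) and Mukhin et al. (2026) considered multistate paths observed continuously until censoring. To our knowledge, no nonparametric estimator has been shown to be optimal under component-wise censoring with repeated visits, even without truncation.

In this paper, we remove the smoothness conditions from the theorem of Lu et al., identify the smallest attainable variance, and construct an estimator that attains it. The kernel estimator loses information because it uses each visit in isolation, ignoring the participant's other visits and subsequent survival. We recover this information by regression on statistics whose means are nearly zero.

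Several ingredients are borrowed. Reaching an efficiency bound through a growing list of moment restrictions follows Chamberlain (1987) and Newey (1993). Our statistics combine the pairwise comparisons of Gehan (1965) with kernel matching as in Ahn and Powell (1993). Monotonicity has replaced smoothness in other functional estimation problems (Mukherjee and Sen, 2019). The minimax criterion is that of Hájek (1972) and Koshevnik and Levit (1976). The main new step is to show that three families of pairwise comparisons capture all of the unused information.

## 2 Methods

### 2.1 Event times and visit schedule

Time is measured from the index event, and follow-up ends by time $\tau$. Let $T^0\in[0,\infty]$ and $D^0$ be the population times of the nonfatal event and of death, with joint law $F$. Let $S$ and $\Lambda$ be the survival function and cumulative hazard of $D^0$. For $v\le u$, define
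$$q(v,u)=P(T^0>v\mid D^0=u),\qquad r(v,u)=P(T^0>v\mid D^0\ge u),\qquad r(v)=r(v,v).$$
For a fixed $t\in(0,\tau]$, the EF-RMST is
$$\mu(t)=E\min(T^0,D^0,t)=\int_0^tS(v)r(v)\,dv .$$

Each sampled participant has a design $W=(L,C,\mathcal V)$ with unknown law $G$. Here $0\le L\le C\le\tau$ are the entry and censoring times, and $\mathcal V\subset[L,C]$ is a finite set of potential visit times. Given $W$, the sampled pair $(T,D)$ has law $F(\cdot\mid D^0>L)$. This is the sampling model in Section 2.2 of Lu et al. The components of $W$ may depend on one another. Incident participants have $L=0$, and death-only participants have $\mathcal V=\emptyset$.

Let $X=D\wedge C$, $\Delta=I(D\le C)$ and $Y(v)=I(T>v)$. An observation $O$ consists of
$$U=(L,X,\Delta,\mathcal V\cap[0,X])$$
and the values of $Y$ at the observed visits $\mathcal V\cap[0,X]$. We observe $n$ independent copies of $O$, with law $P$.

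Throughout, $\sum_v$ runs over a participant's observed visits. Their number is $K$, their counting measure is $N$, and $E\,N(dv)=\lambda(v)\,dv$. We also write
$$R(u)=I(L\le u\le X),\quad y(u)=ER(u),\quad N^D(u)=\Delta I(X\le u),\quad M(u)=N^D(u)-\int_0^uR\,d\Lambda .$$

### 2.2 Initial kernel estimator

Let $h=n^{-3/5}$ and $k_h(x)=I(|x|\le h)/(2h)$. Let $\hat S$ and $\hat\Lambda$ be the product-limit and Nelson–Aalen estimators with risk indicators $R_i$, and let $\hat y=n^{-1}\sum_iR_i$. With $0/0=0$, define
$$\hat\lambda(u)=\frac1n\sum_i\sum_vk_h(u-v),\qquad \hat r(u)=\frac{\sum_i\sum_vk_h(u-v)Y_i(v)}{n\hat\lambda(u)},\qquad \hat\mu(t)=\int_0^t\hat S\hat r\,du .$$
This is the estimator of Lu et al. with a smaller bandwidth and no boundary correction. With $\hat M_i=N_i^D-\int R_i\,d\hat\Lambda$, its estimated influence values are
$$\hat\Psi_i=-\int_0^t\frac{\hat\mu(t)-\hat\mu(u)}{\hat y(u)}\,d\hat M_i(u)+\sum_v\int_0^tk_h(u-v)\frac{\hat S(u)\{Y_i(v)-\hat r(u)\}}{\hat\lambda(u)}\,du .$$

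### 2.3 Contrasts between participants

Let $H(u)=(u,L,\mathcal V\cap[0,u])$ be the entry and visit history at time $u$, and let
$$J(x,x')=I(x'>x)+\tfrac12I(x'=x).$$
For a function $f(v,H)$ with $|f|\le1$ and two observations $O,O'$, define
$$
\begin{aligned}
\kappa^1_f(O,O')&=\Delta R'(X)\{f(0,H(X))-f(0,H'(X))\},\\
\kappa^2_f(O,O')&=\sum_v\sum_{v'}k_h(v-v')\,\Delta Y(v)I(v'\le X\le X')\{f(v,H(X))-f(v',H'(X))\},\\
\kappa^3_f(O,O')&=\sum_v\sum_{v'}k_h(v-v')(1-\Delta)J(X,X')f(v,H(X))\{Y(v)-Y'(v')\}.
\end{aligned}
$$
The first contrast compares the history of a participant who dies with that of one still at risk. The second does the same for pairs with matching visit times, counting a death only if that participant was event-free at the visit. The third compares the earlier status of a censored participant with that of a matched participant who has not yet left the study.

### 2.4 Proposed estimator

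Enumerate as $f_1,f_2,\dots$ the constant $1$ and the indicators of all finite intersections of the sets
$$\{v\le x\},\quad\{u\le x\},\quad\{L\le x\},\quad\{|\mathcal V\cap[0,x\wedge u]|=l\},$$
with $x$ rational and $l$ an integer. By the $\pi$–$\lambda$ theorem, a finite signed measure on the pairs $(v,H)$ that integrates every $f_j$ to zero is the zero measure.

Let $d=\lceil\log n\rceil$, and let $\kappa$ be the vector of the three contrasts for $f_1,\dots,f_d$. Put
$$Q_n=\frac1{n(n-1)}\sum_{i\ne j}\kappa(O_i,O_j),\qquad \hat\Phi_i=\frac1{n-1}\sum_{j\ne i}\{\kappa(O_i,O_j)+\kappa(O_j,O_i)\}.$$
Let $\hat\beta$ minimize the ridge criterion $n^{-1}\sum_i(\hat\Psi_i-\beta^\top\hat\Phi_i)^2+|\beta|^2/d$. The proposed estimator and its variance estimate are
$$\tilde\mu(t)=\hat\mu(t)-\hat\beta^\top Q_n,\qquad \hat\sigma^2=\frac1n\sum_i(\hat\Psi_i-\hat\beta^\top\hat\Phi_i)^2 .$$

## 3 Large Sample Properties

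Conditions (B1) to (B4) are stated in Appendix A. The first two impose a continuous death distribution, positivity and a moment bound. They allow $r$ to jump and $\lambda$ to be nowhere continuous. The influence function of Lu et al. is
$$\Psi=-\int_0^t\frac{\mu(t)-\mu(u)}{y(u)}\,dM(u)+\sum_{v\le t}\frac{S(v)\{Y(v)-r(v)\}}{\lambda(v)} .$$

**Theorem 1.** *Under (B1) and (B2),*
$$n^{1/2}\{\hat\mu(t)-\mu(t)\}=n^{-1/2}\sum_{i=1}^n\Psi(O_i)+o_p(1).$$

To describe the optimal variance, we need the distribution of a participant seen at time $v$. Define measures $G_v$, of mass $\lambda(v)$, by the disintegration
$$E\sum_{v\in\mathcal V}g(v,W)\frac{S(v)}{S(L)}=\int G_v[g(v,\cdot)]\,dv .$$
Let $P_v$ be the product of $G_v$ for $W$ and $F(\cdot\mid D^0>v)$ for $(T,D)$. Then $E\sum_vg(v,O)=\int P_v[g(v,O)]\,dv$. Set
$$
\begin{gathered}
\pi_f(v,u)=P_v[I(v\le u\le X)f(v,H(u))],\qquad \pi=\pi_1,\qquad \tilde\pi(v,u)=P_v[J(u,X)],\\
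y_f(u)=E[R(u)f(0,H(u))],\qquad \Gamma_f(v,du)=P_v[(1-\Delta)f(v,H(X));\,X\in du].
\end{gathered}
$$
The limiting influence functions of the contrasts will be
$$
\begin{aligned}
\Phi^1_f&=\int_0^\tau\{y(u)f(0,H(u))-y_f(u)\}\,dM(u),\\
\Phi^2_f&=\sum_v\int_v^\tau\{\pi(v,u)f(v,H(u))-\pi_f(v,u)\}\{Y(v)\,dN^D(u)-q(v,u)R(u)\,d\Lambda(u)\},\\
\Phi^3_f&=\sum_v\Big[(1-\Delta)f(v,H(X))\tilde\pi(v,X)\{Y(v)-r(v,X)\}-\int J(u,X)\{Y(v)-r(v,u)\}\Gamma_f(v,du)\Big].
\end{aligned}
$$
Let $\Psi^*$ be the residual of $\Psi$ after orthogonal projection in $L^2(P)$ onto the closed span of all the $\Phi^l_{f_j}$. Let $\sigma_*^2=E\Psi^{*2}\le E\Psi^2$.

**Theorem 2.** *Assume (B1) and (B2).*

*(a) There are mean-zero functions $\xi_n$, with variances $\sigma_n^2$, such that*
$$n^{1/2}\{\tilde\mu(t)-\mu(t)\}=n^{-1/2}\sum_{i=1}^n\xi_n(O_i)+o_p(1),\qquad \hat\sigma^2=\sigma_n^2+o_p(1),$$
*and $\limsup\sigma_n^2\le E\Psi^2$. If $\min(T^0,D^0,t)$ is not constant, then $n^{1/2}\{\tilde\mu(t)-\mu(t)\}/\hat\sigma$ converges in distribution to $N(0,1)$.*

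*(b) If (B3) also holds, then $\limsup\sigma_n^2\le\sigma_*^2$.*

*(c) If (B3) and (B4) also hold, then one may take $\xi_n=\Psi^*$, and $\Psi^*$ is the efficient influence function.*

The next theorem shows that $\sigma_*^2$ is optimal whether or not (B4) holds. In particular, it covers Poisson visits. Let $\mathcal P_c$ be the set of laws in the model that satisfy (B1) and (B2) with constant $c$, and let $\|\cdot\|$ be the total variation norm.

**Theorem 3.** *Let $P\in\mathcal P_{2c}$ and $Z\sim N(0,1)$. Let $\ell(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Every sequence of estimators $\theta_n$ satisfies*
$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal P_c,\ \|P'-P\|\le\delta}E_{P'}\,\ell\big(n^{1/2}\{\theta_n-\mu_{P'}(t)\}\big)\ \ge\ E\,\ell(\sigma_*Z).$$
*If $P$ satisfies (B3), equality holds for $\theta_n=\tilde\mu(t)$, also with $\limsup$ in place of $\liminf$.*

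The proofs are in Appendix B.

## 4 Variance Comparison

Part of the gain over the kernel estimator has a closed form. Define
$$B(u)=\sum_{v\in\mathcal V,\ v\le u\wedge t}\frac{S(v)\{q(v,u)-r(v,u)\}}{\lambda(v)} .$$

**Theorem 4.** *Under (B1) and (B2),*
$$E\Psi^2-\sigma_*^2\ \ge\ \int_0^\tau y(u)\operatorname{Var}\{B(u)\mid R(u)=1\}\,d\Lambda(u).$$
*The ratio $E\Psi^2/\sigma_*^2$ is unbounded over laws satisfying (B1) to (B3).*

As an example, take the illness–death model simulated by Lu et al., with constant rates and higher mortality after the nonfatal event. Suppose visits are Poisson and incident participants are included so that (B1) holds. Being event-free at $v>0$ lowers the hazard of death at $u\ge v$, which means $q(v,u)<r(v,u)$. Thus $B(u)$ is zero for a participant with no visit by $u\wedge t$ and negative otherwise. Both cases have positive probability, so $\tilde\mu(t)$ has strictly smaller asymptotic variance.

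## 5 Discussion

Smoothness is unnecessary for the EF-RMST because $P(T^0>v\mid D^0)$ is monotone in $v$. Matching visits to within $h$ therefore creates an integrated bias of order $h$, however irregular the visit rate is. The same fact lets us use the association with death without estimating $q(v,u)$.

The results have limits. They are asymptotic, and we have not studied finite-sample performance or the practical choice of $h$ and the contrasts. Like the theorem of Lu et al., they require $y$ to be bounded away from zero on $[0,\tau]$, so some participants must enter at time zero. Without (B4), we prove minimax optimality and valid studentized inference, but we do not claim that $\xi_n$ converges. Finally, the contrasts rely on visits and censoring being independent of the event times. Symptom-driven visits would require a different model.

## Appendix A: Regularity Conditions

**(B1)** The law of $D^0$ has no atoms in $[0,\tau]$. For some $c>0$, $S(\tau)\ge c$ and $y(u)\ge c$ on $[0,\tau]$.

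**(B2)** For every Borel set $A\subset[0,\tau]$ of length $|A|$, $EN(A)\ge c|A|$ and $E[K^3N(A)]\le|A|/c$.

**(B3)** There are countably many nondecreasing functions $x_1,x_2,\dots$ such that, for almost every $v$, every atom of $C$ under $G_v$ is one of the $x_j(v)$.

**(B4)** For some $\gamma\in(0,1)$, potential visits are at least $\gamma$ apart. Given $D^0=u\le\tau$, the law of $T^0$ dominates $\gamma$ times Lebesgue measure on $[0,u]$ and gives mass at least $\gamma$ to $(u,\infty]$. The same holds given $D^0>\tau$, with $u=\tau$.

Condition (B1) is the positivity requirement in (A1) of Lu et al., together with the continuity implicit in their formula for $\Psi$. Condition (B2) follows from their (A2), whose boundedness clause we read as a bound on the number of visits. It also allows Poisson visits.

Condition (B3) holds with constant $x_j$ when the visit process is independent of $(L,C)$, as in their (A2). It also allows point masses of censoring at a visit, or at fixed lags after one. Condition (B4) is assumed only in Theorem 2(c).

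## Appendix B: Proofs of Theorems 1 to 4

### B.1 Preliminaries

The symbol $\lesssim$ hides constants depending only on $c$ and $\tau$. For use in Theorem 3, we prove the expansions for samples from any sequence $P_n\in\mathcal P_c$ with $\|P_n-P\|\to0$. In those expansions, population quantities belong to $P_n$, while the limits $\Psi$ and $\Phi^l_f$ belong to $P$.

Since $EK^4\lesssim1$, the Cauchy–Schwarz inequality gives
$$\int(1+K)^2\,d|P_n-P|\to0. \tag{1}$$
Hence, if $g_n\to g$ in $L^1(P)$ and $|g_n|$ is at most a fixed multiple of $1+K$, then $E_{P_n}g_n^2\to E_Pg^2$.

Write $[v,v']$ for the interval between two points, in either order. Because $S(\tau)\ge c$ and $q$ is monotone in $v$,
$$
\begin{aligned}
|r(v,u)-r(v',u')|&\lesssim P(T^0\in[v,v'])+P(D^0\in[u,u']),\\
\int_{v\vee v'}^\tau|q(v,u)-q(v',u)|\,d\Lambda(u)&\lesssim P(T^0\in[v,v']).
\end{aligned}\tag{2}
$$
Let $\omega(u)=P(|T^0-u|\le h)+P(|D^0-u|\le h)$. Fubini's theorem gives $\int\omega\le4h$.

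For independent observations, let $A(O,O')=\sum_v\sum_{v'}k_{2h}(v-v')$. By (B2),
$$E[A\mid O]\lesssim K,\qquad EA^2\le E\Big[KK'\sum_v\sum_{v'}k_{2h}^2(v-v')\Big]\lesssim h^{-1}. \tag{3}$$

A *smooth submodel* is a family $P_\theta$, contained in some $\mathcal P_{c'}$, with $dP_\theta/dP=1+\theta s+O(\theta^2)$ uniformly and with bounded score $s$. Differentiating the identities
$$d\Lambda(u)=P(\Delta=1,X\in du)/y(u),\qquad r(v)=P_v[Y(v)]/P_v[1]$$
shows that $\Lambda(u)$ has derivative $E[s\int_0^udM/y]$, and $r(v)$ has derivative $P_v[s\{Y(v)-r(v)\}]/\lambda(v)$. Therefore
$$\frac{d}{d\theta}\mu_{P_\theta}(t)\Big|_{\theta=0}=E[s\Psi]. \tag{4}$$

### B.2 Proof of Theorem 1

*The survival factor.* The function $\hat y$ is a difference of two empirical distribution functions, so $\sup|\hat y-y|=O_p(n^{-1/2})$. When $\inf\hat y>0$, Duhamel's identity for product integrals (Andersen et al., 1993) reads
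$$\hat S(u)-S(u)=-S(u)\int_0^u\frac{\hat S(w-)}{S(w)\hat y(w)}\,d\bar M(w),\qquad \bar M=n^{-1}\sum_iM_i .$$
The martingale $\bar M$ has predictable variation $n^{-1}\int\hat y\,d\Lambda$. Lenglart's inequality first gives $\sup|\hat S-S|+\sup|\hat\Lambda-\Lambda|=O_p(n^{-1/2})$. A second application replaces the integrand by $1/y$, with uniform error $o_p(n^{-1/2})$. Thus
$$\int_0^t(\hat S-S)r\,du=-\int_0^t\frac{\mu(t)-\mu(u)}{y(u)}\,d\bar M(u)+o_p(n^{-1/2}). \tag{5}$$

*The kernel factor.* Extend $\lambda$ by zero outside $[0,\tau]$. Put $\lambda_h=k_h*\lambda$ and $r_h=k_h*(\lambda r)/\lambda_h$. For large $n$, $\lambda_h\ge c/2$ on $[0,\tau]$. By (2), $\int|r_h-r|\lesssim\int\omega\lesssim h$. Define
$$e_i(u)=\sum_v\frac{k_h(u-v)\{Y_i(v)-r_h(u)\}}{\lambda_h(u)},\qquad g_i(u)=1-\sum_v\frac{k_h(u-v)}{\lambda_h(u)} .$$
These have mean zero, and their $p$th absolute moments are $\lesssim h^{1-p}$ for $p=2,4$. Their sample means therefore satisfy $E\bar e^4+E\bar g^4\lesssim(nh)^{-2}$.

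The identity $\hat r-r_h=\bar e+(\hat r-r_h)\bar g$ holds even when the window is empty. Iterating it gives
$$\hat r-r_h=\bar e+\bar e\bar g+\bar e\bar g^2+(\hat r-r_h)\bar g^3 .$$
Since $|\hat r-r_h|\le1$, the last two terms have expected absolute value $\lesssim(nh)^{-3/2}=n^{-3/5}$.

Next write $\int_0^tS\bar e\bar g\,du=n^{-2}\sum_{i,j}A_{ij}$, where $A_{ij}=\int_0^tSe_ig_j\,du$. For $i\ne j$, $A_{ij}$ has conditional mean zero given either observation, and $|A_{ij}|\lesssim K_i+A(O_i,O_j)$. By (3), these terms contribute $O_p(n^{-1}h^{-1/2})$. Since $|A_{ii}|\lesssim K_i^2/h$, the centered diagonal terms contribute $O_p(n^{-3/2}h^{-1})$.

For the diagonal mean, condition on $W$ and take potential visits $v,v'$ within $h$ of $u$. Given that both are observed, $Y(v)$ has mean $r(v,v\vee v')$. By (2), this differs from $r_h(u)$ by $\lesssim\omega(u)$. Hence $|EA_{ii}|\lesssim h^{-1}\int\omega\lesssim1$, which contributes $O(n^{-1})$.

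All these errors are $o_p(n^{-1/2})$, and so is $\int(\hat S-S)(\hat r-r)$. With (5), we obtain
$$\hat\mu(t)-\mu(t)=\frac1n\sum_i\Psi_n(O_i)+o_p(n^{-1/2}),\qquad \Psi_n(O_i)=-\int_0^t\frac{\mu(t)-\mu(u)}{y(u)}\,dM_i+\int_0^tSe_i\,du. \tag{6}$$
Here $\Psi_n$ has mean zero and $|\Psi_n|\lesssim1+K$.

*The limit.* By (1), the functions $\lambda$ and $\lambda r$ of $P_n$ converge in $L^1$ to those of $P$. Also $y$ converges uniformly and $\Lambda$ converges in variation. Convolution with $k_h$ is an $L^1$ contraction that converges strongly to the identity. Consequently $\Psi_n\to\Psi$ in $L^1(P)$, and by domination in $L^2(P)$. Taking $P_n=P$ proves the theorem. ∎

### B.3 Proof of Theorem 2(a) and (b)

**Lemma 1.** *Uniformly over $\mathcal P_c$ and $|f|\le1$, $|E\kappa^l_f|\lesssim h$ for $l=1,2,3$.*

*Proof.* Condition on $W,W'$. Write $f$ and $f'$ for the values of $f$ for the two participants at time $u$. The conditional mean of $\kappa^1_f$ is
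$$\frac1{S(L)S(L')}\int I(L\vee L'\le u\le C\wedge C')(f-f')S^2\,d\Lambda .$$
This is antisymmetric in $(W,W')$, so $E\kappa_f^1=0$.

In $\kappa_f^2$, a pair of potential visits contributes
$$\frac{k_h(v-v')}{S(L)S(L')}\int I(v\vee v'\le u\le C\wedge C')(f-f')q(v,u)S^2\,d\Lambda .$$
Symmetrizing in the two participants replaces $q(v,u)$ by $\{q(v,u)-q(v',u)\}/2$. By (2), the result is $\lesssim k_h(v-v')\omega(v)$ in absolute value.

For $\kappa_f^3$, note that $J(C,X')=I(D'>C)J(C,C')$ almost surely. A pair contributes
$$k_h(v-v')J(C,C')f(v,H(C))\frac{S(C)S(C\vee v')}{S(L)S(L')}\{r(v,C)-r(v',C\vee v')\}.$$
Since $v\le C$, (2) gives the same bound. Finally, $E|\mathcal V\cap A|\le EN(A)/S(\tau)\lesssim|A|$. Averaging over the designs therefore bounds both means by a multiple of $\int\omega\le4h$. ∎

Let $\Phi_n(O)$ be the centered version of $E[\kappa(O,O')+\kappa(O',O)\mid O]$. By (3), each coordinate is $\lesssim1+K$ in absolute value. Hoeffding's decomposition, (3) and Lemma 1 give, for each coordinate,
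$$E\Big\{Q_n-\frac1n\sum_i\Phi_n(O_i)\Big\}^2\lesssim h^2+\frac1{n^2h},\qquad E\{\hat\Phi_i-\Phi_n(O_i)\}^2\lesssim h^2+\frac1{nh}. \tag{7}$$

**Lemma 2.** *If $P$ satisfies (B3), the coordinate of $\Phi_n$ corresponding to a fixed $\kappa_f^l$ converges to $\Phi_f^l$ in $L^1(P)$.*

*Proof.* By (1) and (3), replacing $P_n$ by $P$ changes the coordinate by $o(1)$ in $L^1(P)$. The centering is negligible by Lemma 1. For $l=1$, the conditional expectation equals $\Phi_f^1$.

For $l=2$, it equals $\Phi_f^2$ with each of $\pi,\pi_f,q\pi,q\pi_f$ replaced by its convolution with $k_h$ in $v$. For each such function $g$, the $L^1(P)$ error is
$$\lesssim\iint|k_h*g-g|\,dv\,d\Lambda\to0 .$$

For $l=3$, use $J(x,x')+J(x',x)=1$. By dominated convergence, it suffices to prove the following for bounded $g\ge0$. For almost every $v$, simultaneously for all real $x$,
$$\int k_h(v-v')P_{v'}[g(v',O)J(x,X)]\,dv'\to P_v[g(v,O)J(x,X)]. \tag{8}$$
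By (B1) and (B3), the measure $P_v[g;X\in\cdot]$ is an atomless measure plus $\sum_jw_j(v)\delta_{x_j(v)}$, with $w_j\ge0$ measurable. Almost every $v$ has these properties:

- It is a Lebesgue point of every $w_j$ and every tail sum $\sum_{j>m}w_j$.
- It is a Lebesgue point of the distribution function of the atomless part, evaluated at each rational $x$.
- Each $x_j$ is continuous at $v$. It is either constant near $v$, or strictly smaller to the left of $v$ and strictly larger to the right.

Fix such a $v$. For the atomless part, (8) holds at rational $x$, and hence at all $x$ by monotonicity and continuity.

Consider the $j$th atom. If $x\ne x_j(v)$, or if $x_j$ is locally constant, then $J(x,x_j(v'))$ is constant near $v$. Otherwise it is $0$ on the left half of the window and $1$ on the right half, with average $1/2=J(x,x_j(v))$. In each case the term converges to $w_j(v)J(x,x_j(v))$. The tail sums justify summing over $j$. ∎

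*Estimation of the influence values.* We claim that
$$n^{-1}\sum_i\{\hat\Psi_i-\Psi_n(O_i)\}^2=O_p(n^{-1/10}). \tag{9}$$
For an interval $I\subset[0,\tau]$ of length $h/2$, (B2) gives
$$P\{N(I)>0\}\ge\{EN(I)\}^2/EN(I)^2\gtrsim h .$$
A binomial Chernoff bound and a union bound over a grid show that $\inf_{[0,\tau]}\hat\lambda\gtrsim1$ with probability tending to one. When also $\inf\hat y\ge c/2$, we have $\hat\Lambda(\tau)\lesssim1$ and $|\hat\Psi_i|\lesssim1+K_i$.

On this event, the average absolute error in the visit terms is
$$\lesssim\int\hat\lambda\,\big(|\hat S-S|+|\hat r-r_h|+|\hat\lambda-\lambda_h|\big)\,du=O_p\{(nh)^{-1/2}\}=O_p(n^{-1/5}).$$
In the death terms, the integrand $\{\mu(t)-\mu(u)\}/y(u)$ has variation $\lesssim1$ and is estimated uniformly within $O_p(n^{-1/5})$. Integration by parts against $\hat\Lambda-\Lambda$ gives an error $O_p(n^{-1/5})$, uniformly in $i$. The average cubed absolute error is $O_p(1)$, so Cauchy–Schwarz gives (9).

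*The expansion.* Let $\beta_n$ minimize $E(\Psi_n-\beta^\top\Phi_n)^2+|\beta|^2/d$, and set $\xi_n=\Psi_n-\beta_n^\top\Phi_n$. Comparison with $\beta=0$ gives $|\beta_n|^2\lesssim d$ and $\limsup\sigma_n^2\le E\Psi^2$.

By (7), (9) and $EK^4\lesssim1$, the empirical second-moment matrix of $(\hat\Psi_i,\hat\Phi_i)$ is within $O_p(dn^{-1/20})$, in operator norm, of the second-moment matrix of $(\Psi_n,\Phi_n)$. The inverse ridge matrices have norm at most $d$. Hence
$$|\hat\beta-\beta_n|=O_p(d^3n^{-1/20}),\qquad \hat\sigma^2-\sigma_n^2=o_p(1).$$
Also $n^{1/2}|Q_n|=O_p(d^{1/2})$. Since $d$ is logarithmic in $n$, (6) and (7) give the expansion in (a). Finally, $|\xi_n|\lesssim d(1+K)$, so Lyapunov's theorem yields
$$n^{1/2}\{\tilde\mu(t)-\mu_{P_n}(t)\}\Rightarrow N(0,\sigma^2)\quad\text{along any subsequence with }\sigma_n\to\sigma. \tag{10}$$

*Studentization.* Take $P_n=P$, and let $s$ be the score of a smooth submodel. By (3), uniformly over coordinates,
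$$E_{P_\theta}\kappa=E_P\kappa+\theta E[s\Phi_n]+O(\theta^2).$$
Applying Lemma 1 with $\theta=h^{1/2}$ shows that each coordinate of $E[s\Phi_n]$ is $O(h^{1/2})$. Therefore
$$E[s\xi_n]\to E[s\Psi]. \tag{11}$$
Now keep $G$ fixed and let $dF_\theta=(1+\theta g)\,dF$, with $g=\min(T^0,D^0,t)-\mu(t)$. By (4), $E[s\Psi]=\operatorname{Var}_F(g)$. If this is positive, (11) implies $\liminf\sigma_n>0$, and (10) completes (a).

*Part (b).* For any fixed $\beta$ with finitely many nonzero coordinates, the definition of $\beta_n$, Lemma 2 and (1) give
$$\limsup\sigma_n^2\le E\Big(\Psi-\sum_{l,j}\beta_{lj}\Phi^l_{f_j}\Big)^2 .$$
The infimum of the right side is $\sigma_*^2$. This argument applies along every sequence $P_n\to P$ in $\mathcal P_c$. ∎

### B.4 The form of $\Psi^*$

Write
$$m(v,U)=E[Y(v)\mid U]=\Delta q(v,X)+(1-\Delta)r(v,X).$$
The observed visits are determined by $U$, so conditional expectations given $U$ are the same under $P$ and $P_v$. From the definitions, $d_ur(v,u)=\{r(v,u)-q(v,u)\}\,d\Lambda(u)$. Hence
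$$m(v,U)-r(v,u)=\int_{[u,\tau]}(q-r)(v,w)\,dM(w),\qquad v\le u\le X. \tag{12}$$

A *direction* is a triple $\eta=(a,\dot r,\dot q)$ with $a\in L^2(\Lambda)$, $\int|\dot r|\,dv<\infty$ and $\iint\pi|\dot q|\,d\Lambda\,dv<\infty$. Wherever $\pi(v,u)>0$, define $z$ by
$$S(u)z(v,u)=S(v)\dot r(v)-\int_v^uS(w)\{\dot q(v,w)+(q-r)(v,w)a(w)\}\,d\Lambda(w). \tag{13}$$
Thus $z(v,v)=\dot r(v)$ and $d_uz=\{z-\dot q-(q-r)a\}\,d\Lambda$. This is the linearization of the equation for $r$ when $d\Lambda$ and $q$ are perturbed by $a\,d\Lambda$ and $\dot q$. Put
$$b_\eta(v,U)=\Delta\dot q(v,X)+(1-\Delta)z(v,X).$$
We say that $\eta$ *represents* $s\in L^2(P)$ if
$$E[s\mid U]=\int a\,dM,\qquad \operatorname{Cov}\{s,Y(v)\mid U\}=b_\eta(v,U)\ \text{ at every observed visit.}$$

Order the observed visits as $v_1<\dots<v_K$. Let $m_j=m(v_j,U)$ and $b_j=b_\eta(v_j,U)$, with $m_0=1$ and $m_{K+1}=b_0=b_{K+1}=0$. Given $U$, the number of event-free visits equals $j$ with probability $m_j-m_{j+1}$. On that event, a represented $s$ must equal $\int a\,dM+(b_j-b_{j+1})/(m_j-m_{j+1})$. Therefore
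$$Es^2=I(\eta):=\int a^2y\,d\Lambda+E\sum_{j=0}^K\frac{(b_j-b_{j+1})^2}{m_j-m_{j+1}} . \tag{14}$$
Conversely, if all the denominators are positive, every direction with $I(\eta)<\infty$ represents an element of $L^2(P)$.

**Lemma 3.** *Let $s\in L^2(P)$ satisfy $E[s\mid U]=\int a\,dM$, and let $\eta$ be a direction with this $a$. Put $e=\operatorname{Cov}\{s,Y(v)\mid U\}-b_\eta(v,U)$. For almost every $v$,*
$$P_v[s\chi\{Y(v)-r(v,u)\}]=z(v,u)P_v[\chi]+P_v[\chi e] \tag{15}$$
*holds for $\chi=1$ and $u=v$, and also for $\chi=J(u,X)$ whenever $\pi(v,u)>0$.*

*Proof.* Condition on $U$. By (12) and the martingale isometry under $P_v$, the left side equals
$$P_v[\chi(b_\eta+e)]+\int_u^\tau\pi\,(q-r)\,a\,d\Lambda .$$
The equation for $z$ gives, $P_v$-almost surely,
$$\chi\{b_\eta-z(v,u)\}=\int_u^\tau(\dot q-z)\,dM-\int_u^\tau R\,(q-r)\,a\,d\Lambda .$$
The value $1/2$ of $J$ causes no difficulty here or in (12), because $X=u$ implies $\Delta=0$ almost surely, and both sides then vanish.

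Since $\pi(v,\cdot)$ is nonincreasing on $[v,\tau]$, (13) gives $\int\pi|\dot q-z|\,d\Lambda<\infty$. So the martingale integral has mean zero. Substitution proves (15). ∎

In particular, if $\eta$ represents $s$, then
$$\lambda(v)\dot r(v)=P_v[s\{Y(v)-r(v)\}],\qquad E[s\Psi]=\int_0^tS(v)\Big\{\dot r(v)-r(v)\int_0^va\,d\Lambda\Big\}dv. \tag{16}$$

**Lemma 4.** *Under (B1) and (B2), $\Psi^*$ is represented by a direction.*

*Proof.* Write $s=\Psi^*$. We use orthogonality to each family of contrasts in turn.

*First family.* The square-integrable integrals $\int\alpha(H(u))\,dM(u)$ form a closed subspace of $L^2(P)$. It contains $\Phi_f^1$ and, by (12), $E[\Psi\mid U]$. It also contains
$$E[\Phi_f^2\mid U]=\sum_v\int_v^\tau(\pi f-\pi_f)q\,dM,\qquad E[\Phi_f^3\mid U]=-\sum_v\int_v^\tau\Gamma_f(v,[v,w])(q-r)(v,w)\,dM(w).$$
The last formula uses (12) and the fact that, given $W$, the death time almost surely avoids the atoms of $\Gamma_f(v,\cdot)$.

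Hence $E[s\mid U]=\int\alpha(H(u))\,dM(u)$ for some $\alpha$. Put $a(u)=E[R(u)\alpha(H(u))]/y(u)$. For every $f=f_j$,
$$0=E[s\Phi_f^1]=\int y(u)\,E\big[R(u)f(0,H(u))\{\alpha(H(u))-a(u)\}\big]\,d\Lambda(u).$$
The $f_j$ determine signed measures, so $E[s\mid U]=\int a\,dM$.

*Second family.* Let $b(v,U)=\operatorname{Cov}\{s,Y(v)\mid U\}$. On $\{\Delta=1\}$, write it as $b^D(v,H(X))$. Define
$$\dot q(v,u)=P_v[I(v\le u\le X)b^D(v,H(u))]/\pi(v,u).$$
The inner product of $\int a\,dM$ with $\Phi_f^2$ is $\iint aq(\pi\pi_f-\pi_f\pi)\,d\Lambda\,dv=0$. Therefore
$$0=E[s\Phi_f^2]=E\sum_v\Delta(\pi f-\pi_f)b=\iint\pi\,P_v\big[I(v\le u\le X)f\,(b^D-\dot q)\big]\,d\Lambda\,dv .$$
It follows that $b=\dot q(v,X)$ on $\{\Delta=1\}$.

*Third family.* Define $\dot r$ by the first formula in (16), and let $\eta=(a,\dot r,\dot q)$. This is a direction because $E[K|s|]<\infty$. The function $e=b-b_\eta$ vanishes on $\{\Delta=1\}$, and (15) with $\chi=1$ gives $P_v[e]=0$.

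Now apply (15) with $\chi=J(u,X)$ to the second term of $\Phi_f^3$. The terms involving $z$ cancel, leaving
$$0=E[s\Phi_f^3]=\int P_v\Big[(1-\Delta)f(v,H(X))\Big\{\tilde\pi(v,X)e(O)-\int J(X,X')e(O')\,P_v(dO')\Big\}\Big]dv .$$
So, for almost every $v$, the expression in braces vanishes $P_v$-almost surely on $\{\Delta=0\}$. Multiply it by $e(O)$ and integrate. Since $J(x,x')+J(x',x)=1$,
$$P_v[\tilde\pi(v,X)e^2]=\iint J(X,X')e(O)e(O')\,dP_v\,dP_v=\tfrac12(P_v[e])^2=0 .$$
Finally, $\tilde\pi(v,X)>0$ almost surely under $P_v$, so $e=0$. ∎

**Lemma 5.** *Under (B1), (B2) and (B4), every represented $s$ is an $L^2(P)$ limit of scores of smooth submodels.*

*Proof.* We first construct a linear space of scores. Let $a$ and $g(T^0,D^0)$ be bounded. Suppose $g$ has conditional mean zero given $D^0=u\le\tau$, and also given $D^0>\tau$. Keep $G$ fixed and set
$$\frac{dF_\theta}{dF}=\{1+\theta a(D^0)I(D^0\le\tau)\}\exp\Big(-\theta\int_0^{D^0\wedge\tau}a\,d\Lambda\Big)(1+\theta g). \tag{17}$$
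The observed likelihood ratio is the conditional expectation of this density given $O$, divided by its conditional expectation given $L$. So (17) defines a smooth submodel.

Its death hazard is $(1+\theta a)\,d\Lambda$, and the derivatives of $q(v,u)$ and $r(v,\tau)$ are
$$\dot q(v,u)=E[gI(T^0>v)\mid D^0=u],\qquad z(v,\tau)=E[gI(T^0>v)\mid D^0>\tau]. \tag{18}$$
The derivative of $r(v,u)$ solves (13). Factoring the likelihood into that of $U$ and that of the visit outcomes given $U$ shows that this direction represents the score. We now approximate a general direction in three steps.

*Step 1: remove $a$.* With $g=0$, the score in (17) has $L^2$ norm $\lesssim\|a\|_{L^2(\Lambda)}$, by Jensen's inequality. Its direction has $\dot q=0$ and $z(\cdot,\tau)=0$. By continuity, for every $a\in L^2(\Lambda)$ this direction represents a limit of scores. Subtracting it, we may assume $a=0$.

*Step 2: remove small $v$.* Multiplying $(\dot r,\dot q)$ by $I(v\le\zeta)$ multiplies $b_\eta$ by the same indicator. For $\zeta<\gamma$, only the first visit can lie in $[0,\zeta]$. The value of (14) for this part of the direction is
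$$E\Big[I(K\ge1,\ v_1\le\zeta)\,b_1^2\Big\{\frac1{1-m_1}+\frac1{m_1-m_2}\Big\}\Big].$$
Here $b_1^2/(1-m_1)$ is integrable by (14), and $m_1-m_2\ge\gamma^2$. The expectation tends to zero as $\zeta\downarrow0$. We may therefore assume that the direction vanishes for $v\le\zeta$.

*Step 3: approximate by Lipschitz functions.* For such directions, (B4) bounds $K$ and bounds from below every denominator in (14) whose numerator is nonzero. Cauchy–Schwarz in (13) then bounds $I(\eta)$ by a constant, depending also on $\gamma$ and $\zeta$, times
$$\int\dot r^2\,dv+\iint\pi\dot q^2\,d\Lambda\,dv. \tag{19}$$
For our direction, (19) is finite by (16), the bound on $K$, and $b_\eta^2\le E[s^2\mid U]$.

Approximate $\dot q$ in (19) by a Lipschitz function vanishing for $v\le\zeta$. By (13), an arbitrarily small $L^2$ change in $\dot r$ then makes $z(\cdot,\tau)$ Lipschitz as well, and still zero for $v\le\zeta$.

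Given $D^0=u\le\tau$, consider the signed measure with density $-\partial_v\dot q(v,u)$ on $[0,u]$ and mass $\dot q(u,u)$ on $(u,\infty]$, the latter spread proportionally to the law of $T^0$. Its total mass is zero. By (B4), its density $g$ with respect to the conditional law of $T^0$ is bounded uniformly in $u$. Define $g$ on $\{D^0>\tau\}$ in the same way from $z(\cdot,\tau)$. Then (18) holds, so the approximating direction represents a score from (17). ∎

### B.5 Proof of Theorem 2(c)

Let $s$ be the score of a smooth submodel. The bound preceding (11) and Lemma 2 give $E[s\Phi_f^l]=0$. Hence $E[s\Psi^*]=E[s\Psi]$, and by (4), $\Psi^*$ is a gradient of $\mu(t)$. By Lemmas 4 and 5, it is also a limit of scores. It is therefore the efficient influence function.

The $\xi_n$ are bounded in $L^2(P)$, so (11) extends to limits of scores. In particular, $E[\Psi^*\xi_n]\to E[\Psi^*\Psi]=\sigma_*^2$. By part (b),
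$$\limsup E(\xi_n-\Psi^*)^2\le\sigma_*^2-2\sigma_*^2+\sigma_*^2=0 .\qquad∎$$

### B.6 Proof of Theorem 3

*Upper bound.* Suppose the limit for $\tilde\mu(t)$, taken with $\limsup$, exceeded $E\ell(\sigma_*Z)$. A diagonal choice would give $P_n\to P$ in $\mathcal P_c$ along which the risk has a larger upper limit than this value. That contradicts (10) and part (b) of Theorem 2, both of which were proved along such sequences.

*Lower bound.* We use the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Consider a one-parameter model, differentiable in quadratic mean, with information $I>0$ and target derivative $\dot\mu$. For any estimators, the lower limit of the maximal risk over any fixed parameter neighborhood is at least $E\ell(|\dot\mu|I^{-1/2}Z)$.

We may assume $\sigma_*>0$. It suffices to find smooth submodels in $\mathcal P_c$, arbitrarily close to $P$, with $\dot\mu^2/I\ge\sigma_*^2-o(1)$. We do this by moving $P$ to a nearby law that satisfies (B4).

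Let $\eta=(a,\dot r,\dot q)$ represent $\Psi^*$. For bounded $g$, independence under $P_v$ gives
$$E\Big[\sum_vg(v)\{Y(v)-r(v)\}\Big]^2\le\int g^2r(1-r)\,G_v[|\mathcal V|]\,dv\lesssim\int g^2r(1-r)\,dv ,$$
because $G_v[|\mathcal V|]\le P_v[K]/S(\tau)$. By (16) and duality,
$$\int\frac{\dot r^2}{r(1-r)}\,dv<\infty. \tag{20}$$

Fix small $\varepsilon,\gamma>0$. Obtain $F'$ from $F$ by replacing $T^0$, with probability $\varepsilon$, by an independent variable with law $\frac12\mathrm{Unif}(0,\tau)+\frac12\delta_\infty$.

Call a design *crowded* if two of its potential visits are less than $\gamma$ apart. Let $\lambda^\gamma$ be the part of $\lambda$ contributed by crowded designs. Since $\mathcal V$ is finite, $\lambda^\gamma\downarrow0$ almost everywhere as $\gamma\downarrow0$. Obtain $G'$ from $G$ as follows:

1. Erase all visits from crowded designs.
2. Add the designs $(L,C,\mathcal V)=(v,v,\{v\})$ with weight $\lambda^\gamma(v)\,dv$.
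3. Divide by the total mass $w=1+\int\lambda^\gamma$.

The law $P'$ induced by $(F',G')$ has the same $\Lambda$ as $P$, with $y'=y/w$ and $\lambda'=\lambda/w$. The moment bound in (B2) does not increase, and $P'$ satisfies (B4). For small $\varepsilon$ and $\gamma$, $P'$ is as close to $P$ as desired and lies in $\mathcal P_{3c/2}$. Smooth submodels through $P'$ then stay in $\mathcal P_c$ for small $\theta$.

At $P'$, take the direction $\eta'=(a,(1-\varepsilon)\dot r,(1-\varepsilon)\dot q)$. Since $q'-r'=(1-\varepsilon)(q-r)$, equation (13) gives $z'=(1-\varepsilon)z$. For designs that were not crowded,
$$b_j'=(1-\varepsilon)b_j,\qquad m_j'-m_{j+1}'\ge(1-\varepsilon)(m_j-m_{j+1}).$$
Designs whose visits were erased contribute nothing to the sum in (14). For the added designs, use $r'(1-r')\ge(1-\varepsilon)^2r(1-r)$. Together these give
$$I_{P'}(\eta')\le\sigma_*^2+\int\frac{\dot r^2\lambda^\gamma}{r(1-r)}\,dv=\sigma_*^2+o(1)\qquad(\gamma\downarrow0),$$
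by (20) and dominated convergence.

Thus $\eta'$ represents some $s'\in L^2(P')$. Let $\Psi'$ be the function $\Psi$ computed at $P'$. By (16),
$$E_{P'}[s'\Psi']=E[\Psi^*\Psi]+O(\varepsilon)=\sigma_*^2+O(\varepsilon).$$
By Lemma 5, $s'$ is a limit of scores of smooth submodels through $P'$. By (4), their ratios $\dot\mu^2/I$ converge to
$$\frac{(E_{P'}[s'\Psi'])^2}{I_{P'}(\eta')}\ge\sigma_*^2-o(1)$$
as $\varepsilon,\gamma\downarrow0$. This proves the lower bound. ∎

### B.7 Proof of Theorem 4

Let $g(u)=-I(u\le t)\{\mu(t)-\mu(u)\}/y(u)$. By (12), $E[\Psi\mid U]=\int(g+B)\,dM$. By Lemma 4, $E[\Psi^*\mid U]=\int a\,dM$ with $a$ deterministic. Hence
$$E\Psi^2-\sigma_*^2=E(\Psi-\Psi^*)^2\ge\int E[R(g+B-a)^2]\,d\Lambda\ge\int y\operatorname{Var}(B\mid R=1)\,d\Lambda .$$

For the ratio, take $L=0$, $C=\tau=1$, $t=1/2$, $D^0$ uniform on $(0,2)$ and $T^0=D^0/2$. With probability $\rho$, a participant has one potential visit, uniform on $(0,1)$, and otherwise has none. Conditions (B1) to (B3) hold for each $\rho>0$, and $\lambda=\rho S$. Moreover,
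$$\bar B(u):=E[B(u)\mid R(u)=1]=\int_0^{u\wedge t}(q-r)\,dv,\qquad E[B(u)^2\mid R(u)=1]=\frac1\rho\int_0^{u\wedge t}(q-r)^2\,dv .$$

For $v\le t$, the status $Y(v)=I(D>2v)$ is determined by $U$. Thus $\Psi=E[\Psi\mid U]$, and
$$E\Psi^2=\int y\big\{(g+\bar B)^2+\operatorname{Var}(B\mid R=1)\big\}\,d\Lambda .$$
The first part of the theorem now gives $\sigma_*^2\le\int y(g+\bar B)^2\,d\Lambda$, which does not depend on $\rho$. On the other hand, $q(v,u)=0<r(v,u)$ when $v<u<2v\le1$. So $E\Psi^2$ is of order $1/\rho$ as $\rho\downarrow0$. ∎
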